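# Lossless Redundancy: The Optimal Breakdown Point of Majority-Vote Task Assignments

Claude

*Autonomous unpublished manuscript*

## Abstract

Redundant training schemes such as ByzShield give each gradient task to $r$ out of $K$ workers, take a majority vote on each task, and apply a median to the results. The median alone survives any Byzantine minority, but after the vote it may not. We ask how much of this breakdown point must be lost when each worker holds $l$ tasks. For every fixed odd $r$ we answer this up to constant factors, for all $K$ and $l$.

If $r\ge5$, the best assignment tolerates $\Theta(K/\sqrt l)$ fewer adversaries than the plain median, and losing nothing requires load $\Theta(K^2)$. If $r=3$, the answer depends on the arithmetic of the load. The loss is $\Theta(K\sqrt\lambda/l)$, where $\lambda$ is the distance from $l$ to the nearest multiple of $3(K-2)/2$. It first vanishes at load $3K/2+O(1)$, where we give an explicit assignment. As a consequence, writing the majority of $K$ bits as a majority of $r$-bit majorities takes $K^2/2+O(K)$ gates for $r=3$ and $\Theta(K^3)$ gates for $r\ge5$. We also show that the Latin square assignments of ByzShield lose $\Theta(K)$ workers where $\Theta(\sqrt K)$ is optimal.

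## 1 Introduction

A parameter server (PS) that takes the coordinate-wise median of $K$ gradients keeps its update within the range of the honest values whenever fewer than half of the workers are Byzantine. Redundancy is meant to strengthen this defense. In ByzShield (Konstantinidis & Ramamoorthy, 2021a), each file of the batch is processed by $r$ workers, and the median is applied to the outcomes of the votes on the files. When the adversaries are few, the fraction of distorted files is much smaller than the fraction of Byzantine workers.

The last rows of the tables in that paper show the opposite effect. With $21$ workers, $49$ files and $r=3$, nine adversaries distort $25$ files and so control the median. Without redundancy they would need eleven workers. Is this a defect of Latin squares, or is it the price of voting? Can an assignment avoid it altogether, and at what load?

### 1.1 Contributions

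The *deficit* of an assignment is the number of adversaries by which its tolerance falls short of that of the plain median (Definition 1). Let $D(K,l,r)$ be the least deficit of an assignment with $K$ workers, load $l$ and replication $r$. Put

$$
\lambda=\begin{cases} l & \text{if } r\ge5,\\[2pt] \min_{d\in\mathbb Z}\left|\,l-\tfrac32 d(K-2)\right| & \text{if } r=3.\end{cases}
$$

**Theorem 1.** For every odd $r\ge3$ there are constants $\kappa_1,\kappa_2>0$ such that, for all $K>r$ and $l\ge1$ with $r\mid Kl$,

$$
\left\lfloor \kappa_1\frac{K\sqrt\lambda}{l}\right\rfloor\ \le\ D(K,l,r)\ \le\ \left\lfloor \kappa_2\frac{K\sqrt\lambda}{l}\right\rfloor .
$$

For $r\ge5$ the best breakdown point is therefore $\frac12-\Theta(l^{-1/2})$ until the deficit vanishes. For $r=3$ the optimum is not monotone in the load. For example, when $K$ is even it is zero at $l=\frac32(K-2)$, of order $\sqrt K$ for $l$ near $2K$, and zero again at $l=3(K-2)$. The loads with zero deficit lie in windows of width $\Theta(d^2)$ around the points $\frac32d(K-2)$. These windows merge when $l$ reaches order $K^{3/2}$.

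We also obtain the following.

- For $r=3$ there are explicit assignments of linear load whose distortion fraction is no worse than the baseline for *every* Byzantine minority (Claim 1).
- The bounds on the number of files needed for zero deficit hold even when the workers have unequal loads (Corollary 2).
- The Latin square assignments have linear deficit. For $r=3$ and prime $l$ we find their exact worst-case distortion for every minority size (Claim 4).

### 1.2 Related Work

DRACO (Chen et al., 2018) and DETOX (Rajput et al., 2019) vote within disjoint groups of workers. ByzShield uses expanders and bounds the distortion by their second eigenvalue. Aspis (Konstantinidis & Ramamoorthy, 2021b) uses all $r$-subsets of the workers and adds a detection step. That paper notes that no optimal attack on ByzShield is known. Election coding (Sohn et al., 2020) also has two levels of majorities, but its adversary corrupts the outputs of the first level rather than the inputs. We are not aware of earlier work that optimizes the breakdown point over all assignments.

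Majorities of majorities have been studied as circuits by Kulikov & Podolskii (2017), Posobin (2017) and Hrubeš et al. (2019). Their gates may have arbitrary thresholds and fewer inputs than the permitted fan-in. In that model $K$ one-input gates suffice, so it gives no superlinear bound on the number of gates.

The closest results are in discrepancy theory. Barak et al. (2015) beat a random assignment by $\Omega(l^{-1/2})$ on odd parity constraints of degree $l$. Räty & Tomon (2024) prove discrepancy bounds of order $K\sqrt l$ for sparse hypergraphs, and a corresponding bisection bound for $l\ll\sqrt K$. These results suggest the rate $l^{-1/2}$ at small loads. Our problem requires an odd function of the partition to be large on an *exactly balanced* partition, at loads up to order $K^2$. Claim 1 shows that for $r=3$ the bound $K\sqrt l$ is then false.

We take the technique of alternating sums over a random pairing from Bollobás & Scott (2015). Their estimate is designed for dense hypergraphs. For triples it gives only order $l$ where we need $K\sqrt\lambda$. A function on triples whose alternating sums all vanish is known to be a sum of a function on pairs. Luong-Le et al. (2025) prove this, together with a stability version suited to dense hypergraphs. Our proof for $r=3$ rests on a sparse, integer-valued and pointwise form of that statement.

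## 2 Breakdown Point Formulation

Throughout, $r\ge3$ is odd and $r'=(r+1)/2$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $r$.

**Worker Assignment**: We identify a file with the set of $r$ distinct workers that process it. A *family* is a multiset of such sets, and the *load* of a worker is the number of files containing it. A $(K,l,r)$-*assignment* is a family on $K$ workers in which every load equals $l$. It has $f=Kl/r$ files.

**Attack Model**: The adversary knows the assignment and chooses a set $S$ of workers. A file is distorted if at least $r'$ of its workers lie in $S$. Let $c(S)$ be the number of distorted files, and let $c^{(q)}_{\max}=\max_{|S|=q}c(S)$. The distortion fraction is $\hat\epsilon=c^{(q)}_{\max}/f$. Without redundancy it is $\epsilon=q/K$.

**Figures of Merit**: The adversary can move the median of the file votes arbitrarily far exactly when $c(S)\ge f/2$. No other translation-equivariant, permutation-invariant rule tolerates more (Lopuhaä & Rousseeuw, 1991).

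**Definition 1.** Let $q^*$ be the least $q$ with $c^{(q)}_{\max}\ge f/2$. The *breakdown point* is $q^*/K$, and the *deficit* is $D=\lceil K/2\rceil-q^*$. The assignment is *lossless* if $D=0$.

Each file is distorted by exactly one of $S$ and its complement, so $D\ge0$.

## 3 Balanced Votes and Byzantine Resilience

Encode $S$ by $x\in\{\pm1\}^K$, with $x_u=1$ if and only if $u\in S$. Define

$$
\sigma=\sum_u x_u,\qquad F(x)=\sum_{\text{files }e}\mathrm{Maj}\big((x_u)_{u\in e}\big)=2c(S)-f,\qquad B=\max_{|\sigma|\le1}|F(x)|.
$$

The function $F$ is odd. An assignment is lossless exactly when $F$ has the strict sign of $\sigma$ whenever $\sigma\ne0$. The quantity $B$ is the largest lead in files that an evenly divided cluster can produce. Proofs not given in the text are in the Appendix.

**Lemma 1.** In any $(K,l,r)$-assignment:

(a) $|F(x)|\le l(|\sigma|+2D+2)$ for all $x$.

(b) If $E\ge0$ and $F(x)\le \frac lr\sigma+E$ whenever $\sigma<0$, then $D\le rE/l$.

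For a set $T$ of workers, let $\varphi(T)$ be the number of files containing $T$, and write $x_T=\prod_{u\in T}x_u$. The multilinear expansion of majority gives

$$
F=\sum_{j\le r,\ j\text{ odd}}m_jF_j,\qquad F_j(x)=\sum_{|T|=j}\varphi(T)x_T. \tag{1}
$$

Every coefficient $m_j$ in this sum is nonzero (O'Donnell, 2014, Section 5.3). For $r=3$ we have $m_1=\frac12$ and $m_3=-\frac12$.

Pair up the workers uniformly at random, leaving one out if $K$ is odd. Write $u'$ for the partner of $u$. Call $T$ *separated* if each of its members has a partner outside $T$. For $I\subseteq T$, let $T^I$ be obtained from $T$ by replacing the members of $I$ with their partners. Set

$$
\Delta(T)=\sum_{I\subseteq T}(-1)^{|I|}\varphi(T^I)
$$

if $T$ is separated, and $\Delta(T)=0$ otherwise.

**Lemma 2.** Consider any family with average load $l$, and let $j\le r$ be odd. Below, $T$ ranges over sets of size $j$.

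(a) $\displaystyle B+l=\Omega\Big(\mathbb E\sum_u\Big(\sum_{T\ni u}\Delta(T)^2\Big)^{1/2}\Big)$.

(b) Suppose that fixed numbers $\omega(T)\ge0$ satisfy $\Pr[|\Delta(T)|\ge\omega(T)]\ge\frac19$ for every $T$. Then
$$B+l=\Omega\Big(\sum_u\Big(\sum_{T\ni u}\omega(T)\Big)^{1/2}\Big).$$

## 4 Task Assignment

### 4.1 Task Assignment Based on Graph Lifts

**Definition 2.** Let $\Gamma$ be a loopless multigraph on the workers, with $|\Gamma|$ edges. Its *lift* has one file $\{u,v,w\}$ for every edge $uv$ and every worker $w\notin\{u,v\}$.

Worker $u$ has load $(K-3)\deg(u)+|\Gamma|$ in the lift. If $\Gamma$ is $d$-regular, this equals $\frac32d(K-2)$.

When $u$ and $v$ agree, they decide all the files of their edge. When they disagree, those files poll every other worker exactly once. Hence

$$
\sum_{w\ne u,v}\mathrm{Maj}(x_u,x_v,x_w)=(K-2)\frac{x_u+x_v}2+\mathbf 1[x_u\ne x_v]\,\sigma .
$$

Let $\mathrm{cut}_\Gamma(S)$ be the number of edges leaving $S$. Summing over the edges gives

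$$
F_\Gamma(x)=\frac{K-2}2\sum_u\deg(u)x_u+\mathrm{cut}_\Gamma(S)\,\sigma . \tag{2}
$$

Substituting $F=2c(S)-f$ proves the following.

**Claim 1.** For the lift of a regular multigraph and every $q<K/2$,

$$
c^{(q)}_{\max}=\frac qKf-\Big(\frac K2-q\Big)\min_{|S|=q}\mathrm{cut}_\Gamma(S).
$$

In particular $\hat\epsilon\le\epsilon$, and the assignment is lossless.

**Example 1.** For even $K$, the lift of a perfect matching is lossless with load $3(K-2)/2$. The lift of a connected regular graph strictly beats the baseline for all $1\le q<K/2$. If $\Gamma$ has degree $d$ and second eigenvalue $\theta$, the standard bound $\mathrm{cut}_\Gamma(S)\ge(d-\theta)q(K-q)/K$ gives

$$
\hat\epsilon\le\epsilon-(1-\theta/d)\,\epsilon(1-\epsilon)(1-2\epsilon).
$$

As $\theta/d\to0$, the right side tends to $3\epsilon^2-2\epsilon^3$. This is what a *random* set of adversaries achieves against any assignment with $r=3$ and large $K$.

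**Claim 2.** For $r=3$ and every $K\ge4$, there is an explicit lossless assignment of load $3\lfloor (K-1)/2\rfloor$.

### 4.2 Task Assignment Based on Rounding

For other parameters we round a fractional family. Give each $r$-set $e$ a weight $\omega(e)\ge0$. Let $F_\omega$ be the weighted sum of the votes, and let $l_\omega(u)=\sum_{e\ni u}\omega(e)$.

**Lemma 3.** Let $r\mid Kl$, and put $N=\sum_u|l_\omega(u)-l|$ and $V=\sum_e\mathrm{dist}(\omega(e),\mathbb Z)$. There is a $(K,l,r)$-assignment such that, for all $x$:

(a) $|F(x)-F_\omega(x)|\le3N$ if the weights are integers;

(b) $|F(x)-F_\omega(x)|=O(N+K+\sqrt{KV})$ in general.

We apply this to uniform weights when $\lambda=l$, and to a rescaled lift otherwise.

**Claim 3.** For all parameters in Theorem 1, some assignment has $D=O(K\sqrt\lambda/l)$. Moreover, if $K\ge2r$ and $l/K^2$ exceeds a suitable constant, some assignment has $\hat\epsilon<\epsilon$ for all $1\le q<K/2$.

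## 5 Breakdown Point Analysis

### 5.1 Lower Bounds for Every Assignment

**Theorem 2.** Every $(K,l,r)$-assignment satisfies $B+l=\Omega(K\sqrt\lambda)$.

Lemma 1(a) gives $B+l\le l(2D+4)$. Hence $D\ge3\kappa_1K\sqrt\lambda/l-2$ for some $\kappa_1>0$. Whenever $\kappa_1K\sqrt\lambda/l\ge1$, this is at least $\kappa_1K\sqrt\lambda/l$. Together with Claim 3, this proves Theorem 1.

The proof also explains why $r=3$ is exceptional. To cancel the degree-$j$ part of (1) on balanced votes, a typical $j$-subset of a file must have a member that can be replaced by a constant fraction of all workers. Cancelling degree three therefore costs one factor of $K$ in the load. For $r\ge5$, degrees three and five must both cancel, and the two factors multiply.

**Corollary 1.** The least load of a lossless assignment is $3K/2+O(1)$ for $r=3$ and $\Theta(K^2)$ for $r\ge5$.

Indeed, $D=0$ forces $\lambda=O(l^2/K^2)$. If $\lambda=l$, this means $l=\Omega(K^2)$. If $r=3$, $\lambda<l$ and $l\le2K$, it places $l$ within $O(1)$ of a positive multiple of $3(K-2)/2$. Claims 2 and 3 give the upper bounds.

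**Corollary 2.** Let $K$ be odd. Consider circuits that compute the majority of $K$ bits as the majority of a multiset of gates, each of which is the majority of exactly $r$ distinct input bits. The least number of gates is $K^2/2+O(K)$ for $r=3$ and $\Theta(K^3)$ for every fixed odd $r\ge5$.

### 5.2 Comparisons With Prior Work

In the Latin square assignment of ByzShield, $l$ is a prime power and the files are the points $(i,j)\in\mathbb F_l^2$. For distinct slopes $\alpha_1,\dots,\alpha_r$, worker $(k,z)$ holds the files with $\alpha_ki+j=z$. Thus $K=rl$.

**Claim 4.** The following hold for every choice of slopes.

(a) For fixed $r$ and $l\to\infty$, the deficit is $\Theta(K)$.

(b) Let $r=3$, let $l$ be prime and let $q<K/2$. With $s=\max(q-l,0)$,
$$
c^{(q)}_{\max}=\lfloor q^2/3\rfloor-2\lfloor s^2/4\rfloor .
$$
The breakdown point therefore tends to $1-1/\sqrt3\approx0.4226$.

For $l=7$ and $q=2,\dots,10$, the formula gives $1,3,5,8,12,16,21,25,29$. For $l=5$ and $q=2,\dots,7$, it gives $1,3,5,8,12,14$. Both lists agree with the exhaustive searches reported for ByzShield. Table 1 summarizes the comparison.

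*Table 1: Deficit under a majority vote followed by a median, for fixed $r$.*

| Assignment | Load | Deficit |
|---|---|---|
| Disjoint groups (DETOX) | $1$ | $\Theta(K)$ |
| Latin squares (ByzShield) | $K/r$ | $\Theta(K)$ |
| Best at the same load | $K/r$ | $\Theta(\sqrt K)$ |
| All $r$-subsets (as in Aspis) | $\binom{K-1}{r-1}$ | $0$ |
| Smallest lossless, $r=3$ | $3K/2+O(1)$ | $0$ |
| Smallest lossless, $r\ge5$ | $\Theta(K^2)$ | $0$ |

## 6 Conclusions and Future Work

At small loads, voting before aggregating lowers the breakdown point, and Theorem 1 gives the unavoidable loss. Threefold replication can remove the loss at linear load, while every larger fixed odd replication needs quadratic load.

These results concern protocols that aggregate only the outcomes of the votes. A PS that also uses the identities of dissenting workers is outside their scope.

We have not determined the behavior when $r$ grows with $K$, and $\kappa_1$ cannot be independent of $r$. To see this, place $K=2r$ workers on a circle and take all arcs of length $r$ as files. If $\sigma<0$, two opposite arcs cannot both have positive sums. If any arc is positive, then some arc has sum $-1$, and its opposite is negative too. This assignment is therefore lossless, although $K/\sqrt l=2\sqrt r$. It remains open whether the law $\frac12-\Theta(l^{-1/2})$ holds with absolute constants when $K$ is large compared with both $l$ and $r$.

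## A Appendix

### A.1 Proof of Lemma 1

(a) Since $F$ is odd, we may assume $F(x)>0$, so that $|S|\ge q^*$. Removing $|S|-q^*+1$ workers from $S$ makes $F$ negative, and each removal changes $F$ by at most $2l$. Now use $2|S|=K+\sigma$ and $2q^*\ge K-2D$.

(b) Suppose $D\ge1$, and take $S$ of size $q^*$ with $F(x)\ge0$. Then $\sigma=2q^*-K\le1-2D\le-D$. Hence $0\le-lD/r+E$. ∎

### A.2 Proof of Lemma 2

(a) Fix a pairing with $n=\lfloor K/2\rfloor$ pairs. Let $Z$ be the number of files that contain both members of some pair, and put $H=B+2Z$. For $y\in[-1,1]^n$, define $x(y)$ by giving the two members of pair $i$ the values $y_i$ and $-y_i$. An unpaired worker gets the value $0$. We evaluate $F$ at real points using (1).

Round each $y_i$, and the unpaired coordinate, independently to $\pm1$ while preserving its mean. The resulting vector has $|\sigma|\le1$. A file containing no whole pair has independent inputs, so its expected vote equals its multilinear value at $x(y)$. For any other file these two numbers differ by at most $2$. Therefore

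$$|F(x(y))|\le H\qquad\text{for all }y\in[-1,1]^n.$$

We use the following fact three times: a univariate polynomial of degree at most $r$ that is $O(H)$ on $[-1,1]$ has all its coefficients $O(H)$.

First, apply it to $t\mapsto F(x(ty))$. Since $m_j\ne0$, we obtain $|F_j(x(y))|=O(H)$.

Second, on $\{\pm1\}^n$ the function $F_j(x(y))$ agrees with a multilinear polynomial $Q$ of degree at most $j$. Multilinearity gives $|Q|=O(H)$ on all of $[-1,1]^n$. Applying the fact to $t\mapsto Q(ty)$ shows that the degree-$j$ part $P=\sum_{|J|=j}P_Jy_J$ of $Q$ is also $O(H)$ there. Sets that are not separated contribute to $Q$ either zero or a monomial of lower degree. Thus $P_J=\pm\Delta(T)$ for each of the $2^j$ sets $T$ that contain one member of every pair in $J$.

Third, fix $y\in\{\pm1\}^n$ and put $z_i=\mathrm{sign}\,\partial_iP(y)$. The linear coefficient of $t\mapsto P((y+tz)/2)$ is $2^{-j}\sum_i|\partial_iP(y)|$. Hence

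$$\sum_i|\partial_iP(y)|=O(H).$$

This last step is the usual bound on $L_1$ influences (Filmus et al., 2016).

Bonami's inequality states that $\|g\|_4\le3^{k/2}\|g\|_2$ for every polynomial $g$ of degree at most $k$ on the uniform cube (O'Donnell, 2014, Chapter 9). With Hölder's inequality it gives $\|g\|_1\ge3^{-k}\|g\|_2$. Averaging over $y$, we get $\sum_i(\sum_{J\ni i}P_J^2)^{1/2}=O(H)$. Equivalently,

$$\sum_u\Big(\sum_{T\ni u}\Delta(T)^2\Big)^{1/2}=O(H).$$

Finally, average over the pairing and use $\mathbb EZ\le\binom r2f/(K-1)=O(l)$.

(b) Let $W_u=\sum_{T\ni u}\omega(T)$. Let $Y_u$ be the part of this sum coming from sets with $|\Delta(T)|\ge\omega(T)$. Each $\Delta(T)$ is an integer, so $\sum_{T\ni u}\Delta(T)^2\ge Y_u$. Since $0\le Y_u\le W_u$, whenever $W_u>0$ we have

$$\mathbb E\sqrt{Y_u}\ge\mathbb EY_u/\sqrt{W_u}\ge\sqrt{W_u}/9.$$

Now apply (a). ∎

### A.3 Proof of Theorem 2

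Let $\kappa>0$ be a sufficiently small constant depending on $r$. There is nothing to prove unless

$$l\le\kappa K\sqrt\lambda. \tag{3}$$

Since $\lambda\le l$, this implies $l\le\kappa^2K^2$ and $K\ge1/\kappa$.

A fixed set $T$ of size at most five is separated with probability $1-O(1/K)$. Conditional on this, its partners form a uniformly random tuple of distinct workers outside $T$. In particular, the partners are within total variation distance $O(1/K)$ of independent uniform workers.

**Case 1: $r\ge5$.** Let $\delta>0$ be a small constant, chosen before $\kappa$, and take $\kappa\le\delta$. Call a set $T$ of size $3$ or $5$ *light* if $\varphi(T)\ge1$ and

$$\varphi(T\setminus\{u\})\le\delta K\varphi(T)\qquad\text{for all }u\in T.$$

*Every file contains a light set.* Take any $5$-subset of the file. If it is not light, it has a $4$-subset with $\varphi>\delta K$. Any triple inside that $4$-subset also has $\varphi>\delta K$. If this triple is not light, it contains a pair with $\varphi>\delta^2K^2\ge l$. This is impossible, because each worker has only $l$ files.

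Consequently, for some $j\in\{3,5\}$,

$$\sum_{T\text{ light},\ |T|=j}\varphi(T)\ge f/2. \tag{4}$$

*Light sets have large alternating sums.* Let $T$ be a light $j$-set, and condition on its being separated. For $I\subseteq T$ of size $i\ge1$,

$$
\mathbb E\,\varphi(T^I)\le\frac{\binom ri\,\varphi(T\setminus I)}{\binom{K-j}{i}} .
$$

For $i=1$ this is $O(\delta)\varphi(T)$. For $i\ge3$, the bound $\varphi(T\setminus I)\le f\le Kl$ shows that it is $O(l/K^2)$, and hence $O(\kappa^2)\varphi(T)$.

For small $\delta$, the negative terms of $\Delta(T)$ therefore have total expected magnitude at most $\varphi(T)/4$. By Markov's inequality, $\Delta(T)\ge\varphi(T)/2$ with conditional probability at least $1/2$. The unconditional probability is at least $1/3$.

Apply Lemma 2(b) with $\omega(T)=\varphi(T)/2$ on light $j$-sets and $\omega(T)=0$ elsewhere. Each sum $W_u=\sum_{T\ni u}\omega(T)$ is at most $\binom{r-1}{j-1}l$. By (4), $\sum_uW_u=\Omega(Kl)$. Thus

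$$\sum_u\sqrt{W_u}\ \ge\ \frac{\sum_uW_u}{\max_u\sqrt{W_u}}=\Omega(K\sqrt l),$$

as required.

**Case 2: $r=3$.** We first extract a multigraph whose lift approximates the assignment. For each pair $uv$, let $\gamma(uv)$ be an integer median of the $K-2$ numbers $\varphi(uvw)$. Thus at least half of these numbers are at least $\gamma(uv)$, and at least half are at most $\gamma(uv)$. In particular $\gamma(uv)\le2\varphi(uv)/(K-2)$, and so

$$M:=\sum_{uv}\gamma(uv)\le\frac{2Kl}{K-2}\le3l .$$

Define the residual and its mass at a worker by

$$\rho(uvw)=\varphi(uvw)-\gamma(uv)-\gamma(uw)-\gamma(vw),\qquad R_u=\sum_{T\ni u}|\rho(T)|.$$

*The pairing detects every residual.* Fix $T=\{u,v,w\}$. Each of the four terms of $\Delta(T)$ that involve at least two partners is nonzero with probability $O(l/K^2)$. When they all vanish,

$$\Delta(T)=\varphi(uvw)-\varphi(u'vw)-\varphi(uv'w)-\varphi(uvw').$$

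The three partners are almost independent. So with probability at least $1/8-O(1/K)$, each subtracted term is at most its median, and this expression is at least $\rho(T)$. With the same lower bound on the probability, each is at least its median, and the expression is at most $\rho(T)$.

Choose the event that matches the sign of $\rho(T)$. For small $\kappa$ this gives $\Pr[|\Delta(T)|\ge|\rho(T)|]\ge1/9$. Lemma 2(b) yields

$$B+l=\Omega\Big(\sum_u\sqrt{R_u}\Big). \tag{5}$$

Let $X=\{u:R_u>\lambda/10\}$. If $|X|>K/2$, then (5) finishes the proof. Assume from now on that $|X|\le K/2$.

*The total residual is large.* Put $\Lambda=\sum_T\rho(T)$. Choose $u\notin X$, and let $d=\sum_v\gamma(uv)$, which is an integer. Sum the definition of $\rho$ first over the triples containing $u$, and then over all triples. This gives

$$l=(K-3)d+M+\eta,\qquad \frac{Kl}3=(K-2)M+\Lambda,$$

where $|\eta|\le R_u\le\lambda/10$. Eliminating $M$, we obtain

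$$\Lambda=(K-2)\eta-\frac{2(K-3)}3\Big(l-\frac32d(K-2)\Big).$$

The last bracket has absolute value at least $\lambda$. For $K\ge30$ it follows that $|\Lambda|\ge K\lambda/2$.

*A balanced attack collects the residual.* Choose $x\in\{\pm1\}^K$ with $|\sigma|\le1$ and $x=1$ on $X$. Then

$$F_3(x)=\sum_T\rho(T)x_T+\sum_{uv}\gamma(uv)\,x_ux_v(\sigma-x_u-x_v).$$

The first sum differs from $\Lambda$ by at most $2\sum_{u\notin X}R_u\le K\lambda/5$. The second has absolute value at most $3M\le9l$. Since $2F=l\sigma-F_3$,

$$2B\ge\tfrac3{10}K\lambda-10l .$$

By (3), $\lambda$ is positive. It is a multiple of $1/2$, so $\lambda\ge\sqrt{\lambda/2}$. Hence $B+l=\Omega(K\sqrt\lambda)$. ∎

### A.4 Proof of Claim 2

For even $K$, use the lift of a perfect matching.

For odd $K$, single out a worker $w$. Take a perfect matching $\Gamma$ and a Hamilton cycle $C$ on the other $K-1$ workers. Form the lift of $\Gamma$ on all $K$ workers, and add the file $\{u,v,w\}$ for each edge $uv$ of $C$. Every load is now $3(K-1)/2$. By (2),

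$$F(x)=\frac K2(\sigma-x_w)+\mathrm{cut}_\Gamma(S)\,\sigma+\mathrm{cut}_C(S)\,x_w .$$

Let $\sigma\ge1$. If $x_w=-1$, then $F(x)\ge K-(K-1)>0$. If $x_w=1$, all three terms are nonnegative. The first is positive unless $\sigma=1$. In that case both signs occur on $C$, so the third is positive. Since $F$ is odd, the assignment is lossless. ∎

### A.5 Proof of Lemma 3

(a) The number of files differs from $Kl/r$ by at most $N/r$. Add or delete arbitrary files to correct it. The total deviation of the loads from $l$ is then at most $2N$.

While the loads are unequal, some $u$ has load above $l$ and some $v$ has load below $l$. Some file then contains $u$ but not $v$. Replacing $u$ by $v$ in that file lowers the total deviation by $2$. At most $N$ replacements are needed, so $F$ changes by at most $N/r+2N\le3N$ in all.

(b) Round each weight independently to an adjacent integer, preserving its mean. The variances sum to at most $V$. By Bernstein's inequality, for each $x$ the value $F_\omega(x)$ changes by more than $t$ with probability at most

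$$2\exp\!\big(-t^2/(2V+2t/3)\big).$$

For a suitable $t=O(K+\sqrt{KV})$, this is at most $2^{-K-2}$.

By Cauchy–Schwarz, the expected total absolute change in the loads is at most $\sqrt{rKV}$. With probability at least $1/2$, the change is at most twice this amount. Some outcome therefore satisfies this bound together with all $2^K$ bounds on $F_\omega$. Apply (a) to that outcome. ∎

### A.6 Proof of Claim 3

**Uniform weights.** Give every $r$-set the weight $f/\binom Kr$. Then $N=0$ and $V\le f$, so the error in Lemma 3 is $O(K\sqrt l)$.

Let $|S|=q<K/2$. Let $p_k$ be the probability that a uniform $r$-set meets $S$ in $k$ workers, and put $p=\sum_{k\ge r'}p_k$. For $k<r'$, either $p_{r-k}=0$ or

$$\frac{p_{r-k}}{p_k}=\prod_{i=k}^{r-k-1}\frac{q-i}{K-q-i}\le\frac q{K-q}.$$

Since $\sum_kkp_k/r=q/K$, it follows that

$$\frac qK-p=\sum_{k<r'}\frac kr(p_k-p_{r-k})\ \ge\ \frac{p_1}r\cdot\frac{K-2q}{K-q}\ \ge0. \tag{6}$$

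Thus $F_\omega(x)=f(2p-1)\le l\sigma/r$. Lemma 1(b) gives $D=O(K/\sqrt l)$, which proves the first assertion whenever $\lambda=l$.

If $K\ge2r$ and $q\ge1$, then $p_1=\Omega(q/K)$. The lower bound in (6) is then $\Omega(q(K-2q)/K^2)=\Omega(1/K)$. Rounding changes the distortion fraction by $O(l^{-1/2})$. This proves the second assertion.

**Rescaled lifts.** It remains to treat $r=3$ and $\lambda=|l-l_0|$, where $l_0=\frac32d(K-2)$ and $d\ge1$. Note that $l/l_0\le3/2$.

Let $\Gamma$ consist of $\lfloor d/2\rfloor$ copies of a Hamilton cycle, together with a maximum matching if $d$ is odd. All its degrees equal $d$, except for one degree $d-1$ when $dK$ is odd.

If $\lambda=0$, then $l_0$ is an integer, so $dK$ is even. Claim 1 then gives $D=0$.

Otherwise $\lambda\ge1/2$. Let $\omega$ be $l/l_0$ times the multiplicities in the lift of $\Gamma$. The load formula in Section 4.1 gives $N=O(K)$. The lift has at most $Kl_0/3$ files, so

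$$V\le|l/l_0-1|\cdot Kl_0/3=K\lambda/3.$$

By (2), $F_\omega(x)\le l\sigma/3+O(K)$ whenever $\sigma<0$. Lemma 3 gives an assignment with $F(x)\le l\sigma/3+O(K\sqrt\lambda)$ for all such $x$. Apply Lemma 1(b). ∎

### A.7 Proof of Corollary 2

Claims 2 and 3 give the upper bounds. For the lower bounds, let $K$ be large. View the gates as a family with loads $l_u$ and average load $\bar l>0$.

If $\sigma=1$, some member of $S$ has load at most $2\bar l$, and removing it changes the sign of $F$. Thus $B\le4\bar l$.

Apply Lemma 2(a) with $j=1$. If we regard the unpaired worker as its own partner, then $u'$ is uniform among all workers and $\Delta(\{u\})=l_u-l_{u'}$. Jensen's inequality gives

$$\sum_u|l_u-\bar l|=O(\bar l). \tag{7}$$

Let $l_1$ be a load closest to $\bar l$. By (7), $l_1=(1+O(1/K))\bar l$ and $\sum_u|l_u-l_1|=O(l_1)$. Repeat every gate $r$ times and apply Lemma 3(a). This gives a $(K,rl_1,r)$-assignment with $B=O(l_1)$. By Theorem 2, its parameter $\lambda$ is $O(l_1^2/K^2)$.

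For $r\ge5$ we have $\lambda=rl_1$. Hence $\bar l=\Omega(K^2)$, and there are $\Omega(K^3)$ gates.

For $r=3$, the same argument rules out $l_1\le(K-2)/4$, so $\bar l=\Omega(K)$. We may assume $\bar l\le2K$. Let $l_2$ be a multiple of $3$ nearest to $\bar l$. By (7), $\sum_u|l_u-l_2|=O(K)$. Lemma 3(a), applied to the original family, gives a $(K,l_2,3)$-assignment with $B=O(K)$. By Theorem 2, its parameter $\lambda$ is $O(1)$. Since $l_2=\Omega(K)$, we conclude that $l_2\ge3(K-2)/2-O(1)$. The number of gates is therefore $K\bar l/3\ge K^2/2-O(K)$. ∎

### A.8 Proof of Claim 4

Put $\beta_1=\alpha_2-\alpha_3$, $\beta_2=\alpha_3-\alpha_1$ and $\beta_3=\alpha_1-\alpha_2$. These are nonzero, and $\sum_{k\le3}\beta_k(\alpha_ki+j)=0$. For $k\le3$, relabel worker $(k,z)$ by $\beta_kz$. The files then correspond bijectively to the triples of labels with $z_1+z_2+z_3=0$.

(a) Let $\chi$ be a nontrivial additive character of $\mathbb F_l$. Choose the signs $x_u$ independently. A worker with label $z$ in one of the first three classes has mean $\mathrm{Re}\,\chi(z)$, and every other worker has mean zero. Then $\mathbb E\sigma=0$ and $\mathbb E|\sigma|\le\sqrt K$. By (1),

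$$\mathbb EF(x)=m_3\sum_{z_1+z_2+z_3=0}\ \prod_{k=1}^3\mathrm{Re}\,\chi(z_k).$$

Expanding the product gives the average of eight character sums. Each is $0$ or $l^2$, and at least two are $l^2$. Lemma 1(a) therefore gives

$$|m_3|\,l^2/4\le l(\sqrt K+2D+2).$$

Since $l=K/r$, this implies $D=\Omega(K)$ for large $l$. The bound $D\le K$ is trivial.

(b) Let $A_1,A_2,A_3\subseteq\mathbb F_l$ be the Byzantine labels, ordered so that their sizes satisfy $n_1\le n_2\le n_3$. Let $\tau$ count the solutions of $z_1+z_2+z_3=0$ with $z_k\in A_k$. Two workers from different classes share exactly one file, so

$$c(S)=n_1n_2+n_1n_3+n_2n_3-2\tau .$$

For fixed sizes, intervals are known to minimize $\tau$ (see Lev, 2001). We use the theorem of Pollard (1974) directly and then optimize the sizes. Let $\nu(z)$ count the representations of $z$ in $A_1+A_2$. For prime $l$ and integers $0\le t\le n_1$, that theorem states

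$$\sum_z\min(t,\nu(z))\ge t\min(l,\,n_1+n_2-t).$$

*Upper bound.* If $s=0$, then $c(S)\le q^2/3$ immediately. Suppose $s>0$. Since $q<3l/2$, we have $s<q/3\le n_3$. Discard the $l-n_3$ values of $z$ outside $-A_3$ in Pollard's inequality. This gives

$$\tau\ge t\min(n_3,\,s-t)=t(s-t).$$

If $n_1\ge\lfloor s/2\rfloor$, take $t=\lfloor s/2\rfloor$ to obtain

$$c(S)\le q^2/3-2\lfloor s^2/4\rfloor. \tag{8}$$

Otherwise take $t=n_1$. Then $c(S)\le h(n_1)$, where

$$h(t)=t(q-t)+(q-t)^2/4-2t(s-t).$$

The function $h$ is convex. At $t=\lfloor s/2\rfloor$ it is at most the right side of (8). The same is true at $t=0$, because $q^2/4\le q^2/3-s^2/2$. Thus (8) holds in this case too. Since $c(S)$ is an integer, the upper bound follows.

*Attainment.* Choose the sizes as equal as possible, so that $n_1n_2+n_1n_3+n_2n_3=\lfloor q^2/3\rfloor$. Put $a=\lfloor s/2\rfloor-1$ and take

$$A_1=\{0,\dots,n_1-1\},\quad A_2=\{0,\dots,n_2-1\},\quad A_3=\{0,\dots,n_3-1\}-a.$$

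Then $\tau$ counts the integer triples with $0\le z_k<n_k$ whose sum is congruent to $a$ modulo $l$. The sum lies in $[0,q-3]$, so it can only be $a$ or $a+l$. Counting from the two opposite corners of the box gives

$$\tau\le\binom{\lfloor s/2\rfloor+1}2+\binom{\lceil s/2\rceil}2=\lfloor s^2/4\rfloor .$$

This proves the formula.

For $\frac13\le\epsilon<\frac12$, the formula gives $\hat\epsilon\to3\epsilon^2-(3\epsilon-1)^2/2$ as $l\to\infty$. This limit is increasing in $\epsilon$ and equals $\frac12$ at $\epsilon=1-1/\sqrt3$. ∎
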